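# Lower Bounds and a Smoothed Classification for Witnesses of Pessimistic Bilinear Bilevel Infima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bucarey, Labbé, Muñoz, and Schmidt compute the infimum of a pessimistic bilinear bilevel problem by a mixed-integer linear program that contains a scaled witness of strict follower preferences. We ask when random perturbations of the objective data make the required scale polynomially bounded with high probability. The data are normalized, and the follower's feasible set is a polytope that does not depend on the leader. For 0/1 polytopes, it is necessary and sufficient to perturb the follower's cost vector together with any one other block of objective data. For polytopes with vertices in $\{0,\dots,K\}^n$ and fixed $K\ge2$, the second block must be one through which the follower's variables enter the leader's objective. For general polytopes, the scale can be exponential even if all objective data are perturbed. As an application, noise in the entries of the feature matrices alone gives a polynomial scale for decision-focused learning over 0/1 polytopes with predictor parameters in a cube.

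2020 *Mathematics Subject Classification.* 90C11, 90C31, 91A65.

*Key words and phrases.* Pessimistic bilevel optimization, Mixed-integer linear optimization, Lower bounds, Smoothed analysis.

## 1. Introduction

In pessimistic bilevel optimization, the follower breaks ties against the leader. The leader can therefore exclude an unfavorable response only by making it strictly worse for the follower. This note studies how small such strict preferences have to be. We consider the problem

$$V:=\inf_{x\in X}P(x),\qquad P(x):=\max_{y\in S(x)}F(x,y),\qquad F(x,y):=x^\top Ay+a^\top x+b^\top y,\tag{1}$$

where

$$S(x):=\arg\min\{x^\top By+c^\top y: y\in Y\},\qquad Y:=\{y\in\mathbb R^n:Dy\ge d\},\qquad D\in\mathbb R^{m\times n}.$$

We write $D_i$ for the $i$th row of $D$, regarded as a column vector, and work under the following normalization.

**Assumption 1.1.** The sets $X\subseteq[-1,1]^p$ and $Y$ are nonempty polytopes. The rows of $D$ are nonzero and have entries in $[-1,1]$.

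Although the infimum in (1) need not be attained, Bucarey et al. (2026) prove that it is the attained optimal value of the following mixed-integer linear program (MILP) with indicator constraints:

$$\begin{aligned}
\min\quad&a^\top x+d^\top w\\
\text{s.t.}\quad&x\in X,\quad Dy\ge d,\quad D^\top\lambda=B^\top x+c,\quad D^\top w=A^\top x+b,\\
&\tilde x\in tX,\quad D\tilde y\ge td,\quad D^\top\tilde\lambda=B^\top\tilde x+tc,\quad D^\top\tilde w=A^\top\tilde x+tb,\\
&s_i=0\implies\lambda_i=\tilde\lambda_i=0,\ \ w_i\le0,\ \ \tilde w_i\le0,\\
&s_i=1\implies D_i^\top y=d_i,\ \ D_i^\top\tilde y=td_i,\ \ \tilde\lambda_i\ge1,\\
&t\ge1,\quad\lambda,\tilde\lambda\ge0,\quad s\in\{0,1\}^m.
\end{aligned}\tag{2}$$

The variables with a tilde form the homogeneous witness. We define the *witness scale* $t^*$ as the least value of $t$ in an optimal solution of (2). Thus, $1/t^*$ is the largest tolerance in $(0,1]$ that can be imposed on the selected multipliers of the normalized witness without changing the optimal value.

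For rational data, the estimates of Bucarey et al. bound $t^*$ by a number of polynomial encoding length, which may be exponentially large. We ask whether large values occur only for finely tuned objectives.

To this end, let $\mathcal P$ be a subset of the five *blocks* $A,a,b,B,c$, and let $0<\sigma\le1$. In a *$\sigma$-perturbation of $\mathcal P$*, each entry of a block in $\mathcal P$ is drawn independently and uniformly from its own subinterval of $[-1,1]$ of length $\sigma$. The other objective entries are fixed numbers in $[-1,1]$. We call $\mathcal P$ *sufficient* for a class of follower polytopes if there is a polynomial $Q$ such that

$$\Pr\bigl[t^*>Q(p,n,m,1/\sigma,1/\delta)\bigr]\le\delta$$

for all $X$ and $Y$ as in Assumption 1.1 with $Y$ in the class, all $\sigma,\delta\in(0,1]$, and all $\sigma$-perturbations of $\mathcal P$. Here, $t^*$ refers to the perturbed instance.

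Our main result determines the sufficient sets for three nested classes.

**Theorem 1.2.** *Suppose that Assumption 1.1 holds.*

1. *For polytopes with vertices in $\{0,1\}^n$, a set $\mathcal P$ is sufficient if and only if it contains $c$ and at least one of $A,a,b,B$.*
2. *For polytopes with vertices in $\{0,\dots,K\}^n$, where $K\ge2$ is fixed, a set $\mathcal P$ is sufficient if and only if it contains $c$ and at least one of $A,b$.*
3. *For arbitrary polytopes in $[0,1]^n$, no set $\mathcal P$ is sufficient.*

The negative statements come from explicit instances whose lower bounds hold for every outcome of the perturbation. They are not artifacts of (2): in these instances, every leader decision that is close enough to optimal relies on a tiny follower preference.

The first two classes differ in a notable way. Over a 0/1 polytope, noise in the follower's objective gives a polynomial scale for each fixed leader objective, however finely that objective ranks the responses. This fails as soon as the vertex coordinates may take three values.

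We do not treat perturbations of $D$ and $d$ or leader-dependent follower constraints, and we have not optimized the polynomials.

### 1.1. Related Work

Buchheim (2023) derives big-$M$ constants of polynomial encoding length for linear bilevel problems, and Bucarey et al. (2026) apply his argument to (2). Kleinert et al. (2020) prove hardness results for verifying such constants. Strict inducibility of follower responses is studied by von Stengel and Zamir (2010) for bimatrix games and by Guo et al. (2019) for security games.

Our model belongs to smoothed analysis (Spielman and Teng 2004). The closest techniques are the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987) and the winner, loser, and feasibility gaps of Beier and Vöcking (2006), which Röglin and Vöcking (2007) extend to integer variables. Lemma 3.3 is a variant of their isolation argument, and our method of varying one parameter at a time also comes from these works.

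Blum and Dunagan (2002) bound the margin of a single perturbed system of linear inequalities. Friedlander (2026) studies stability radii over 0/1 polytopes for a single Gaussian cost vector. In (1), the leader sees the perturbation and then selects one of possibly exponentially many linear systems in continuous variables. Bounds for a single system therefore do not transfer by a union bound. Proposition 2.3 shows that the selection can indeed destroy the margin.

Our lower bounds use three known devices: greedy expansions in a noninteger base (Rényi 1957), ill-conditioned matrices with small integer entries (see, e.g., Alon and Vũ 1997), and the sawtooth approximation of a parabola (Yarotsky 2017; Beach, Hildebrand, and Huchette 2022).

### 1.2. Additional Notation

We set

$$q(x):=B^\top x+c,\qquad u(x):=A^\top x+b.$$

A *cell* is a nonempty set of the form $\{x\in X:S(x)=G\}$, where $G$ is a face of $Y$. A cell is *optimal* if the infimum of $P$ over it equals $V$. Since there are finitely many cells, every $x$ with $P(x)$ sufficiently close to $V$ lies in an optimal cell.

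We use the following facts from Theorem 2.1 of Bucarey et al. (2026) and its proof. Problem (2) has an optimal solution of value $V$. For any optimal solution, let $I=\{i:s_i=1\}$ and $x_\tau=(1-\tau)x+\tau\tilde x/t$. Then,

$$S(x_\tau)=\{y\in Y:D_i^\top y=d_i\text{ for all }i\in I\}\quad(0<\tau\le1),\qquad\lim_{\tau\searrow0}P(x_\tau)=V.\tag{3}$$

## 2. Lower Bounds on the Witness Scale

In all instances of this section, $Y=[0,1]\times Y'$. The first variable is denoted by $y_0$ and occurs only in the rows $y_0\ge0$ and $-y_0\ge-1$. The leader wants $y_0=0$, which requires $q_0(x)>0$.

**Lemma 2.1.** *If $0<q_0(x)\le\delta$ holds on every optimal cell of such an instance, then $t^*\ge1/\delta$.*

*Proof.* Take an optimal solution of (2). By (3), the point $\hat x=\tilde x/t$ lies in an optimal cell. Since $q_0(\hat x)>0$, we have $y_0=0$ on $S(\hat x)$. Hence, the row $-y_0\ge-1$ is not in $I$, and its witness multiplier vanishes. The witness multiplier of the row $y_0\ge0$ then equals $tq_0(\hat x)>0$. This row is therefore in $I$, and $tq_0(\hat x)\ge1$. □

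The row $-y_0\ge-1$ has witness slack $t$. Consequently, the lower bounds below also apply to any big-$M$ that bounds the witness slacks and preserves an optimal solution.

### 2.1. The Case of a Cube

We first record that $c$ has to be perturbed.

**Proposition 2.2.** *Let $0<\delta\le1$, $X=[-1,1]$, $Y=[0,1]^2$, and*

$$q_0(x)=\delta+x/2,\qquad q_1(x)=\delta-x/2,\qquad F(x,y)=(y_0+y_1)/2.$$

*After any change of the entries of $A,a,b,B$ by at most $1/16$, we have $t^*\ge1/(3\delta)$.*

*Proof.* We have $V\le P(0)=0$. If $q_0(x)\le0$ or $q_1(x)\le0$, then $S(x)$ contains a nonzero vertex, and $P(x)\ge1/2-3/16$. Thus, both costs are positive on every optimal cell. This gives $|x|\le16\delta/7$ and $0<q_0(x)\le3\delta$, so Lemma 2.1 applies. □

Perturbing only $c$ is not enough either, even with noise of constant size.

**Proposition 2.3.** *Let $X=[0,1]^r$, $Y=[0,1]^{r+1}$, and*

$$q_0(x)=c_0-\sum_{j=1}^r(2/3)^jx_j,\qquad q_j(x)=c_j-x_j\ \ (j\ge1),\qquad F(x,y)=y_0-\sum_{j=1}^r2^{-j}y_j.$$

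*Then, $t^*\ge(3/2)^r$ for every $c\in[1/2,3/4]^{r+1}$.*

*Proof.* The function $P$ is constant on each cell. If $q_0(x)\le0$, then $P(x)>0=P(0)$. Otherwise, $P(x)=-\sum_{j\in J(x)}2^{-j}$, where $J(x)=\{j:x_j>c_j\}$. A set $J$ occurs as $J(x)$ with $q_0(x)>0$ if and only if

$$R(J):=c_0-\sum_{j\in J}(2/3)^jc_j>0.$$

The unique best such set $J^*$ is obtained by considering $j=1,\dots,r$ in order and accepting $j$ whenever the remainder stays positive.

After step $j$, the remainder is at most $(2/3)^j$. This is clear for $j=0$ and whenever $j$ is rejected. If $j$ is accepted, induction bounds the remainder by $(2/3)^{j-1}-\tfrac12(2/3)^j=(2/3)^j$. Hence, $0<q_0(x)\le R(J^*)\le(2/3)^r$ on every optimal cell, and Lemma 2.1 applies. □

### 2.2. The Case of Vertices in $\{0,1,2\}^n$

The preceding instance encodes a knapsack problem with geometrically decreasing weights. These weights are entries of $B$, so noise in $B$ destroys them. We now generate the weights from the geometry of $Y$. Each item is a choice between two vertices of an almost flat lattice simplex. Additive noise then changes the weight of an item only by a factor close to one.

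**The follower's polytope.** Let $r\ge5$, and let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers. For $k=3,\dots,r$, define vectors in $\mathbb R^{k+1}$ by

$$v_0=e_1,\qquad v_2=e_1+e_2-e_3,\qquad v_l=e_{l+1}-e_l-e_{l-1}\quad(l=1,3,4,\dots,k),$$

where $e_0:=0$. We suppress their dependence on $k$. These vectors are linearly independent, so $\Delta_k=\operatorname{conv}\{0,v_0,\dots,v_k\}$ is a simplex. The Fibonacci recurrence gives

$$v_0+\sum_{l=1}^k\theta_lv_l=\frac{e_{k+1}}{f_{k+1}},\qquad\theta_2=-\frac{f_{k-1}}{f_{k+1}},\qquad\theta_l=\frac{f_{k+1-l}}{f_{k+1}}\quad(l\ne2).\tag{4}$$

Note that $\theta_1\ge1/2\ge|\theta_2|\ge1/3$. We set

$$Y=[0,1]\times\Delta_3\times\dots\times\Delta_r$$

and describe $Y$ by its normalized facet inequalities. The leader has a group of variables $x^k\in[-1,1]^k$ for each $k$. Thus, $p,n,m\le r^2$. The parts of $q$ and $b$ that belong to $\Delta_k$ are denoted by $q^k$ and $b^k$.

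**The objectives.** A vector $z\in\mathbb R^{k+1}$ is determined by the values $v_1^\top z,\dots,v_k^\top z,z_{k+1}$, which can be prescribed freely. Moreover, its Euclidean norm is at most an absolute constant times the norm of these values. Indeed, up to the sign of one row, the matrix acting on $z_1,\dots,z_k$ is a skew-symmetric matrix minus the identity, so its inverse has norm at most one.

Put $\pi_k=1-k/(2r)$, $\omega_k=3r/f_{k+1}$, $L=20r^3$, and

$$W(x)=\sum_{k=3}^rW_k(x^k),\qquad W_k(x^k)=2r\,x^k_2+\sum_{l=3}^kx^k_l+3r\sum_{l=1}^k\theta_lx^k_l.$$

The nominal follower costs are defined by

$$q_0(x)=r-W(x),\qquad v_l^\top q^k(x)=x^k_l\quad(l=1,\dots,k),\qquad q^k_{k+1}(x)=1.$$

For the leader, we take $A=0$, $a^\top x=W(x)$, $b_0=L$, and

$$v_l^\top b^k=L\quad(l\ge1,\ l\ne2),\qquad v_2^\top b^k=\frac{L}{|\theta_2|}\sum_{l\ge1,\,l\ne2}\theta_l\ \ge L,\qquad b^k_{k+1}=-3r(1+\pi_k).$$

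By (4), we have $v_0^\top b^k=-(1+\pi_k)\omega_k$. All objective entries are bounded by a polynomial in $r$.

**Theorem 2.4.** *There is an absolute constant $C$ such that, after any change of the entries of $a,B,c$ by at most $r^{-C}$, this instance satisfies*

$$t^*\ge\frac{f_{r+1}}{51r^2}=2^{\Omega(\sqrt n)}.$$

*Proof.* We reduce the instance to a knapsack problem and then bound its unused capacity.

*Step 1: Local coordinates.* Let $\mu^k_l(x)=v_l^\top q^k(x)$ for $l=0,\dots,k$, computed from the changed data. By (4),

$$\mu_0^k+\sum_{l=1}^k\theta_l\mu^k_l=q^k_{k+1}/f_{k+1}\tag{5}$$

holds exactly. Define $\nu^k_1=-\mu^k_0$ and $\nu^k_l=\mu^k_l-\mu^k_0$ for $l=2,\dots,k$.

For $J\subseteq\{3,\dots,r\}$, let $y^J$ be the vertex of $Y$ with $y_0=0$ that selects $v_0$ in $\Delta_k$ for $k\in J$ and $0$ otherwise. Let $\Psi_J:\mathbb R^p\to\mathbb R^p$ be the affine map whose $k$th group is $(\nu^k_1,\dots,\nu^k_k)$ for $k\in J$ and $(\mu^k_1,\dots,\mu^k_k)$ otherwise. Comparing vertex costs shows that

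$$y^J\in S(x)\implies\Psi_J(x)\ge0.\tag{6}$$

For the nominal data, $\Psi_J$ is the identity on the groups $k\notin J$. On the other groups, it is inverted by

$$x^k_l=\nu^k_l-\nu^k_1\quad(l\ge2),\qquad\theta_1x^k_1=1/f_{k+1}+\nu^k_1-\sum_{l\ge2}\theta_lx^k_l.$$

Thus, its inverse has polynomially bounded coefficients, and its zero lies in $[0,1/2]^p$. All coefficients of $W_k$ in the variables $x^k_l$ are at least one. The same holds in the variables $\nu^k_l$, because

$$W_k=\omega_k+(r-k+2)\nu^k_1+2r\,\nu^k_2+\sum_{l=3}^k\nu^k_l.$$

Set $\eta=1/(20r)\le1/100$. The change of the data alters each coefficient of $\Psi_J$ by at most $4r^{-C}$. For a sufficiently large absolute constant $C$, the following therefore hold for all $J$ simultaneously.

- The map $\Psi_J$ is invertible, and $x^J:=\Psi_J^{-1}(0)$ is an interior point of $X$.
- In the coordinates $\Psi_J$, the linear coefficients of $-q_0(x)$ and of $a^\top x$ have relative error at most $\eta/4$ with respect to their nominal values. In particular, they are positive.
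- We have $|q^k_{k+1}-1|\le\eta/4$ on $X$ for all $k$, and $|q_0(x^\varnothing)-r|\le r/10$.

*Step 2: The knapsack problem.* Define $R(J)=q_0(x^J)$ and $U(J)=F(x^J,y^J)$. Call $J$ *admissible* if $R(J)>0$. By (6) and the positivity of the coefficients,

$$y^J\in S(x)\implies q_0(x)\le R(J)\ \text{ and }\ F(x,y^J)\ge U(J).\tag{7}$$

At $x^J$, Equation (5) gives $\mu^k_0>0$ for $k\notin J$ and $\mu^k_1=q^k_{k+1}/f_k>0=\mu^k_0$ for $k\in J$. If $J$ is admissible, it follows that $y^J$ is the unique response at $\Psi_J^{-1}(\tau\mathbf 1)$ for all small $\tau>0$. Hence, $V\le U(J)$.

In particular, $V\le U(\varnothing)\le\|a\|_1\le6r^3$. A vertex that is not of the form $y^J$ costs the leader at least $L-\|a\|_1-2\sum_k\omega_k>6r^3$. The face of an optimal cell thus has only vertices of the form $y^J$, so $q_0>0$ on this cell. Let $y^J$ be one of these vertices. By (7), the set $J$ is admissible, it minimizes $U$ among the admissible sets, and $q_0\le R(J)$ on the cell. By Lemma 2.1, it remains to prove $R(J)\le17r\omega_r$ for every such minimizer.

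*Step 3: Weights and profits.* Let $J$ be arbitrary and $k\notin J$. The only nonzero entry of $\Psi_J(x^{J\cup\{k\}})$ is $\mu^k_1=q^k_{k+1}/f_k$. The nominal coefficient of this coordinate in $W$ is $3r\theta_1=\omega_kf_k$. Step 1 now yields

$$\bigl|R(J)-R(J\cup\{k\})-\omega_k\bigr|\le\eta\omega_k,\qquad\bigl|U(J)-U(J\cup\{k\})-\pi_k\omega_k\bigr|\le\eta\omega_k.\tag{8}$$

Since $3/5\le\omega_{k+1}/\omega_k\le5/8$, we also have

$$(1-\eta)(\omega_{k+1}+\omega_{k+2}+\omega_{k+3})>(1+\eta)\omega_k.\tag{9}$$

*Step 4: An exchange argument.* Let $J$ be an admissible minimizer of $U$. The full index set is not admissible because $\omega_3+\omega_4=8r/5$. Let $j$ be the largest index outside $J$. Adding $j$ decreases $U$, so $J\cup\{j\}$ is not admissible and $R(J)\le(1+\eta)\omega_j$. It suffices to show that $\omega_j\le16r\omega_r$. This is clear for $j\ge r-2$, so let $j\le r-3$.

Remove $j+1,\dots,r$ from $J$ and add $j$. The resulting set is admissible by (8) and (9). Now reinsert $j+1,\dots,r$ in this order whenever admissibility is preserved, and call the result $J'$. Some index is rejected because $J\cup\{j\}$ is not admissible. Let $l$ be the last rejected index. At that step, the remainder is at most $(1+\eta)\omega_l$, and all later indices are accepted. By (9), we have $l\ge r-2$, so $R(J')\le3\omega_r$.

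Let $\Omega=\sum_{k\in J\setminus J'}\omega_k$. From (8) and $R(J)>0$, we obtain $(1-\eta)\Omega\le(1+\eta)\omega_j+3\omega_r$, and hence $\Omega\le(1+3\eta)\omega_j+4\omega_r$. Since $\pi_{j+1}+\eta\le1$, optimality of $J$ gives

$$0\ge U(J)-U(J')\ge(\pi_j-\eta)\omega_j-(\pi_{j+1}+\eta)\Omega\ge\Bigl(\frac1{2r}-5\eta\Bigr)\omega_j-4\omega_r=\frac{\omega_j}{4r}-4\omega_r.$$

This proves the claim. □

**Remark 2.5.** Translating each $\Delta_k$ by the all-ones vector gives a polytope with vertices in $\{0,1,2\}^n$. Since $A=0$, this only adds a constant to $F$. Dividing all objective data by a suitable polynomial in $r$ brings them into $[-1/2,1/2]$. Neither operation changes the optimal cells, and the second decreases $q_0$ on them. The bound thus holds in the model of Theorem 1.2 with an inverse-polynomial $\sigma$.

### 2.3. The Case of General Polytopes

Without integrality, the follower can divide an interval into exponentially short cells, regardless of small noise in the objectives. Let $r\ge6$ and $\vartheta=2^{-r}$. The follower has the $n=r+3$ variables $y_0,y_1,y_2,z_1,\dots,z_r$. With the abbreviations $h_0=y_1$ and $h_k=rz_k/\vartheta^2$, the polytope $Y$ is given by

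$$0\le y_0,y_1\le1,\qquad0\le h_k\le\min\{2h_{k-1},2-2h_{k-1}\}\quad(k=1,\dots,r),\qquad y_1-\sum_{k=1}^r4^{-k}h_k\le y_2\le1.$$

We scale each of these $3r+6$ rows to have maximum norm one. The leader's domain is $X=[1/4,3/4]$. The nominal objectives are

$$q(x)^\top y=(1/4-x/2)y_0-xy_1/2+y_2/2,\qquad F(x,y)=y_0/2-x/4.$$

**Theorem 2.6.** *We have $Y\subseteq[0,1]^n$. There is an absolute constant $\sigma_0>0$ such that $t^*\ge2^{n-8}$ after any change of the entries of $A,a,b,B,c$ by at most $\sigma_0$.*

*Proof.* Let $\phi(h)=h(1-h)$. For $\bar h=\min\{2h,2-2h\}$, we have $4\phi(h)=\bar h+\phi(\bar h)$. Since $h+\phi(h)$ is increasing on $[0,1]$, every feasible point satisfies

$$\phi(y_1)\ge\sum_{k=1}^r4^{-k}h_k+4^{-r}\phi(h_r),$$

with equality if each $h_k$ is at its upper bound. Hence, $y_2\ge y_1^2$ on $Y$, and every $y_1\in[0,1]$ has a feasible completion with $y_2\le y_1^2+\vartheta^2/4$. Also, $0\le z_k\le\vartheta^2/r$. In particular, $Y\subseteq[0,1]^n$.

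Define

$$\xi(x)=-\frac{q_1(x)}{2q_2(x)},\qquad g(x)=ax+u_1(x)\xi(x)+u_2(x)\xi(x)^2.$$

Nominally, $\xi(x)=x/2$ and $g(x)=-x/4$. These functions involve a number of data entries that does not depend on $r$. For a small absolute constant $\sigma_0\le1/16$, we therefore have

$$q_2\ge\tfrac14,\qquad u_0\ge\tfrac14,\qquad0\le\xi\le1,\qquad\xi'\ge\tfrac14,\qquad-\tfrac12\le g'\le-\tfrac18$$

on $X$. Moreover, $q_0$ has slope in $[-1,0)$ and a zero $x^\circ\in[2/5,3/5]$. The entries of $q(x)$ and $u(x)$ that vanish nominally are at most $1/8$ in absolute value.

Let $y\in S(x)$. We compare it with the above completion of $\xi(x)$, keeping $y_0$ fixed. This gives

$$(y_1-\xi(x))^2+(y_2-y_1^2)\le\frac{\vartheta^2}4+\frac{\vartheta^2}{8q_2(x)}\le\vartheta^2.$$

Consequently,

$$|y_1-\xi(x)|\le\vartheta,\qquad|y_2-\xi(x)^2|\le3\vartheta,\qquad|F(x,y)-g(x)-u_0(x)y_0|\le\vartheta.\tag{10}$$

Letting $x\nearrow x^\circ$ yields $V\le g(x^\circ)+\vartheta$. For $x\ge x^\circ$, the follower may choose $y_0=1$, so

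$$P(x)\ge g(x^\circ)-\tfrac7{40}+\tfrac14-\vartheta>g(x^\circ)+2\vartheta.$$

Every optimal cell contains a point $x$ with $P(x)\le g(x^\circ)+2\vartheta$. This point satisfies $x<x^\circ$, so $q_0>0$ on the cell. By (10), it also satisfies $g(x)\le g(x^\circ)+3\vartheta$, so $x^\circ-x\le24\vartheta$. Any other point $\hat x$ of the cell has the same responses as $x$. Thus, $|\xi(\hat x)-\xi(x)|\le2\vartheta$ and $|\hat x-x|\le8\vartheta$. It follows that $0<q_0(\hat x)\le32\vartheta$, and Lemma 2.1 gives $t^*\ge2^{r-5}$. □

## 3. Polynomial Upper Bounds for Integral Follower Polytopes

We now show that the instances of Section 2 account for all insufficient sets in Theorem 1.2.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds and that the vertices of $Y$ lie in $\{0,\dots,K\}^n$ with $K\ge1$. Consider a $\sigma$-perturbation of a set $\mathcal P$ that contains $c$. Suppose that $\mathcal P$ contains $A$ or $b$, or that $K=1$ and $\mathcal P$ contains $a$ or $B$. Then, for every $T\ge m$,*

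$$\Pr[t^*>T]\le\frac{600\,pn^2mK^3}{\sigma}\Bigl(\frac mT\Bigr)^{1/4}.\tag{11}$$

The proof starts from an optimistic solution and requires one follower multiplier to be at least $\varepsilon$. We show that this rarely changes the selected vertex. If $A$ or $b$ is perturbed, this follows by isolation. In the other two cases, different vertices may have arbitrarily close objective values. We then show that all competing solutions have nearly the same leader component, and that such solutions rarely disagree in a binary coordinate.

All events below are semialgebraic and hence measurable.

### 3.1. Two Probabilistic Tools

**Lemma 3.2.** *Let $\alpha$ be uniformly distributed in an axis-parallel cube of side length $\sigma$ in $\mathbb R^N$, and let $v\ne0$. Suppose that, on every line $\beta\mapsto\alpha_0+\beta v$, an event occurs for a set of parameters $\beta$ of measure at most $\delta$. Then, its probability is at most $\delta\|v\|_1/\sigma$.*

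*Proof.* The orthogonal projection of the cube along $v$ has volume $\sigma^{N-1}\|v\|_1/\|v\|_2$. The event has length at most $\delta\|v\|_2$ in each fiber. Fubini's theorem gives the claim. □

**Lemma 3.3.** *Let $Z$ be nonempty and compact, and let $g:Z\to\mathbb R$ and $\psi:Z\to[-K,K]^N$ be continuous, where $K\ge1$. Let $\alpha$ be as in Lemma 3.2, $\eta>0$, and $0<\rho\le1$. The probability that $\min_{z\in Z}\,g(z)+\alpha^\top\psi(z)$ has two $\eta$-optimal points $z,z'$ with $\|\psi(z)-\psi(z')\|_\infty>\rho$ is at most $20NK\eta/(\rho^2\sigma)$.*

*Proof.* For such points, there are an index $k$ and a multiple $\ell\in[-K,K]$ of $\rho/2$ such that both $\{\psi_k\ge\ell+\rho/2\}$ and $\{\psi_k\le\ell\}$ contain an $\eta$-optimal point. There are at most $5NK/\rho$ pairs $(k,\ell)$. Fix one pair and all entries of $\alpha$ except $\alpha_k$. The minimum over the first set minus the minimum over the second set increases in $\alpha_k$ at rate at least $\rho/2$. It therefore lies in $[-\eta,\eta]$ only on an interval of length at most $4\eta/\rho$. □

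### 3.2. Tightening a Single Multiplier

We order the pairs $(x,y)\in X\times Y$ by the value of $F$ and break ties lexicographically. This total order $\preceq$ does not depend on $B$ or $c$. Every nonempty compact set of pairs has a least element.

Fix $0<\varepsilon\le1$, a row $i$, and a set $\mathcal Z$ of vertices of $Y$ at which this row is tight. Define the compact sets

$$\begin{aligned}
\Phi&=\{(x,y)\in X\times\mathcal Z:\ y\text{ is optimal over }Y\text{ for the cost }q(x)\},\\
\Phi'&=\{(x,y)\in X\times\mathcal Z:\ y\text{ is optimal over }Y\text{ for the cost }q(x)-\varepsilon D_i\}.
\end{aligned}$$

Adding a nonnegative multiple of $D_i$ to the cost preserves the optimality of a vertex in $\mathcal Z$. In particular, $\Phi'\subseteq\Phi$.

If $\Phi'\ne\varnothing$, let $z=(x,y)$ and $z'=(x',y')$ be the least elements of $\Phi$ and $\Phi'$. We call the instance *$\rho$-localized* if $\Phi'\neq\varnothing$ and

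$$\|\bar x-x'\|_\infty\le\rho\quad\text{for all }(\bar x,\bar y)\in\Phi\text{ with }(\bar x,\bar y)\preceq z'.$$

The next lemma obtains localization without any randomness in the leader's objective.

**Lemma 3.4.** *Let $B,c\in\mathcal P$ and $0<\rho\le1$. The probability that $\Phi'\ne\varnothing$ and the instance is not $\rho$-localized is at most $40pn\varepsilon/(\rho^2\sigma)$.*

*Proof.* In this event, there are an index $k$, a multiple $\ell\in[-1,1]$ of $\rho/2$, and a pair $\bar z=(\bar x,\bar y)\in\Phi$ with $\bar z\preceq z'$ such that

$$x'_k\le\ell\quad\text{and}\quad\bar x_k\ge\ell+\rho/2,\tag{12}$$

or such that $x'_k\ge\ell$ and $\bar x_k\le\ell-\rho/2$. There are at most $10p/\rho$ choices of $k$, $\ell$, and the alternative. By symmetry, it suffices to consider (12) for fixed $k$ and $\ell$.

Add $\beta D_i$ to the $k$th row of $B$ and subtract $\beta\ell D_i$ from $c$. This adds $\beta(x_k-\ell)D_i$ to $q(x)$. Suppose that (12) occurs at parameters $\beta_1$ and $\beta_2\ge\beta_1+2\varepsilon/\rho$, and label the corresponding pairs by $1$ and $2$.

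Passing from $\beta_1$ to $\beta_2$ adds at least $\varepsilon$ times $D_i$ to the cost at $\bar z_1$. Thus, $\bar z_1\in\Phi'(\beta_2)$. Passing from $\beta_2$ to $\beta_1$ adds a nonnegative multiple of $D_i$ to the cost at $z'_2$. Thus, $z'_2\in\Phi'(\beta_1)$. We obtain

$$z'_2\preceq\bar z_1\preceq z'_1\preceq z'_2.$$

Hence, $\bar z_1=z'_1$, which contradicts (12).

On each such line, the event is therefore confined to an interval of length $2\varepsilon/\rho$. The direction has $\ell_1$-norm at most $2n$, so Lemma 3.2 and a union bound prove the claim. □

The following lemma is the only place where we use that the vertices are binary.

**Lemma 3.5.** *Let $K=1$ and $c\in\mathcal P$. The probability that the instance is $\rho$-localized and $y\ne y'$ is at most $2pn^2\rho/\sigma$.*

*Proof.* Fix $j$ and all data except $c_j$. Consider the event that the instance is $\rho$-localized, $y_j=0$, and $y'_j=1$. Suppose that it occurs at two values $\gamma_1<\gamma_2$ of $c_j$. Let $(x^1,y^1)$ be the pair $z$ at $\gamma_1$, and let $(x^2,y^2)$ be the pair $z'$ at $\gamma_2$.

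Increasing $c_j$ preserves the optimality of a vertex whose $j$th coordinate is zero. Decreasing $c_j$ does the same if this coordinate is one. Hence, both pairs belong to $\Phi(\gamma_1)\cap\Phi(\gamma_2)$. Minimality at $\gamma_1$ gives $(x^1,y^1)\preceq(x^2,y^2)$. Localization at $\gamma_2$ then gives $\|x^1-x^2\|_\infty\le\rho$.

Adding the optimality inequalities of $y^1$ at $(x^1,\gamma_1)$ and of $y^2$ at $(x^2,\gamma_2)$ yields

$$\gamma_2-\gamma_1\le(x^1-x^2)^\top B(y^2-y^1)\le pn\rho.$$

Thus, the event has probability at most $pn\rho/\sigma$. The case $y_j=1$, $y'_j=0$ follows by reversing the direction of $c_j$. Summing over $j$ and both cases completes the proof. □

**Proposition 3.6.** *Under the hypotheses of Theorem 3.1, suppose that any two distinct vertices in $\mathcal Z$ are linearly independent. Say that tightening fails if $\Phi\ne\varnothing$ and either $\Phi'=\varnothing$ or $y\ne y'$. Then, tightening fails with probability at most $200pn^2K^3\varepsilon^{1/4}/\sigma$.*

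*Proof.* Set $\rho=\varepsilon^{1/4}$ and $\eta=\varepsilon^{3/4}$. In each application of the preceding lemmas, we condition on all blocks that are not varied.

Along a line $c+\beta D_i$, the set $\Phi(\beta)$ grows with $\beta$, and $\Phi'(\beta)=\Phi(\beta-\varepsilon)$. Hence, $\Phi\ne\varnothing=\Phi'$ holds on an interval of length at most $\varepsilon$.

Where it is finite, $\varphi(\beta)=\min_{\Phi(\beta)}F$ is nonincreasing with values in $[-3pnK,3pnK]$. The integral of $\varphi(\beta-\varepsilon)-\varphi(\beta)$ over $\{\beta:\Phi'(\beta)\neq\varnothing\}$ is therefore at most $6pnK\varepsilon$. By Markov's inequality and Lemma 3.2,

$$\Pr[\Phi\ne\varnothing=\Phi']\le\frac{n\varepsilon}\sigma,\qquad\Pr[\Phi'\ne\varnothing,\ F(z')>F(z)+\eta]\le\frac{6pn^2K\rho}\sigma.\tag{13}$$

We now bound the probability of failure outside these two events. There, every pair of $\Phi$ that precedes or equals $z'$ is $\eta$-optimal for $F$ over $\Phi$. Note that $\Phi$ does not depend on $A,a,b$.

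*Case $b\in\mathcal P$.* Lemma 3.3 with $\psi(x,y)=y$ and threshold $1/2$ bounds the probability of $y\ne y'$ by $80nK\eta/\sigma$.

*Case $A\in\mathcal P$.* Apply Lemma 3.3 with $\psi(x,y)=xy^\top$. Except with probability $20pnK\rho/\sigma$, all entries of $E=xy^\top-x'y'^\top$ are at most $\rho$ in absolute value. If $y\ne y'$, some minor $\kappa=y_jy'_l-y_ly'_j$ is a nonzero integer. The identities

$$\kappa x_k=E_{kj}y'_l-E_{kl}y'_j,\qquad\kappa x'_k=E_{kj}y_l-E_{kl}y_j$$

give $\|x\|_\infty,\|x'\|_\infty\le2K\rho$. Thus, $q(x)$ and $q(x')$ are within $\ell_1$-distance $2pnK\rho$ of $c$. Both $y$ and $y'$ are then $2pnK^2\rho$-optimal for the cost $c$ over the vertices of $Y$. By Lemma 3.3 with $\alpha=c$ and threshold $1/2$, two such vertices exist with probability at most $160pn^2K^3\rho/\sigma$.

*Case $K=1$ and $a\in\mathcal P$.* By Lemma 3.3 with $\psi(x,y)=x$, the instance is $\rho$-localized except with probability $20p\rho/\sigma$. Lemma 3.5 adds $2pn^2\rho/\sigma$.

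*Case $K=1$ and $B\in\mathcal P$.* Lemmas 3.4 and 3.5 give the bound $(40pn\rho^2+2pn^2\rho)/\sigma$.

In each case, adding (13) gives at most $200pn^2K^3\rho/\sigma$. □

### 3.3. Construction of the Witness

*Proof of Theorem 3.1.* Set $\varepsilon=m/T$. A line contains at most two vertices of $Y$. For each row $i$, we can therefore partition the vertices at which it is tight into at most three sets that satisfy the hypothesis of Proposition 3.6, with the zero vector, if present, forming its own set. These partitions do not depend on the objective data. By a union bound, tightening succeeds for all of these at most $3m$ sets, except with the probability in (11). Assume that it does.

Let $(x^*,y^*)$ be the least pair for which $y^*\in S(x^*)$ is a vertex. Every response set contains a vertex, so $F(x^*,y^*)\le V$. Let $I$ be the set of all rows that are tight at $y^*$. The costs for which $y^*$ is optimal form the cone generated by $\{D_i:i\in I\}$.

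For each $i\in I$, the pair $(x^*,y^*)$ is the least element of $\Phi$ for the part that contains $y^*$. Since tightening succeeds, there is $x^i\in X$ such that $q(x^i)-\varepsilon D_i$ lies in this cone. The average $\hat x$ of these points satisfies

$$q(\hat x)=\sum_{i\in I}\hat\lambda_iD_i\quad\text{with}\quad\hat\lambda_i\ge\varepsilon/m=1/T.$$

Set $\hat\lambda_i=0$ for $i\notin I$. Choose $\lambda\ge0$, $w$, and $\hat w$, all supported on $I$, with $D^\top\lambda=q(x^*)$, $D^\top w=u(x^*)$, and $D^\top\hat w=u(\hat x)$. The last two systems are solvable because the rows in $I$ span $\mathbb R^n$.

Let $s$ be the incidence vector of $I$ and $t=T$. The main point $(x^*,y^*,\lambda,w)$ and the witness $T(\hat x,y^*,\hat\lambda,\hat w)$ are feasible for (2). Their objective value is

$$a^\top x^*+d^\top w=F(x^*,y^*)\le V.$$

This solution is therefore optimal, and $t^*\le T$. □

*Proof of Theorem 1.2.* Sufficiency follows from Theorem 3.1. The bounds of Section 2 hold on entire boxes of data, so they remain valid if only some of the listed blocks are perturbed. Proposition 2.2 excludes every set without $c$, and Proposition 2.3 excludes $\{c\}$. For $K\ge2$, Theorem 2.4 and Remark 2.5 exclude every subset of $\{a,B,c\}$. For arbitrary polytopes, Theorem 2.6 excludes every set. □

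### 3.4. Big-Ms for Totally Unimodular Followers

The usual linearization of (2) bounds $\lambda_i$, $\tilde\lambda_i$, $w_i$, $\tilde w_i$, and the slacks $D_i^\top y-d_i$ and $D_i^\top\tilde y-td_i$ from above by a constant $M$.

**Corollary 3.7.** *In the setting of Theorem 3.1, let $D$ be totally unimodular, and let each row be tight at some point of $Y$. Then, $M=n(p+K+3)T$ preserves an optimal solution of (2), except with the probability in (11).*

*Proof.* If a vector $v$ is a combination of linearly independent rows of $D$, total unimodularity bounds the coefficients in absolute value by $\|v\|_1$. In the proof of Theorem 3.1, we choose such representations of $q(x^*)$, $q(x^i)-\varepsilon D_i$, $u(x^*)$, and $u(\hat x)$, using Carathéodory's theorem for the conic ones. All entries of $\lambda,\hat\lambda,w,\hat w$ are then at most $n(p+3)$. Each slack at $y^*$ is at most $nK$. Scaling by $T$ gives the claim. □

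### 3.5. Example: Decision-Focused Learning

Pessimistic regret minimization with linear predictors is, up to an additive constant, Problem (1) with $A=0$, $a=0$, and $c=0$; see Bucarey et al. (2026, Section 2.4). The matrix $B$ collects the features, $b$ collects the realized costs, and $Y$ is a product of copies of the downstream polytope.

Here, the predictor $x=0$ makes every decision optimal for the follower. The optimistic regret is thus always zero, and the witness is needed to obtain the correct value. Although $c$ is fixed, homogeneity allows a row of $B$ to take its place.

**Corollary 3.8.** *Let $X=[-1,1]^p$ with $p\ge2$, let $Y$ be a 0/1 polytope as in Assumption 1.1, and let $A=0$, $a=0$, and $c=0$. For every fixed $b\in\mathbb R^n$, every $\sigma$-perturbation of $B$, and every $T\ge m$,*

$$\Pr[t^*>T]\le\frac{1200\,p^2n^2m}{\sigma}\Bigl(\frac mT\Bigr)^{1/4}.$$

*Proof.* Positive scaling of $b$ does not change $t^*$, so we may assume that $\|b\|_\infty\le1$. We have $P(\tau x)=P(x)\le P(0)$ for $\tau>0$. Hence, $V$ is the least of the pessimistic values over the $2p$ facets of $X$.

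On the facet $x_k=\pm1$, we obtain an instance with $p-1$ leader variables. Its follower cost vector is the $k$th row of $B$ up to sign, and its follower matrix consists of the remaining rows. Both are perturbed independently, so Theorem 3.1 applies with $K=1$. An optimal solution of (2) for a best facet extends to an optimal solution for $X$ by setting $x_k=\pm1$ and $\tilde x_k=\pm t$. A union bound over the facets completes the proof. □

For $Y=[0,1]^n$, this problem is weighted empirical risk minimization over homogeneous halfspaces, with the columns of $B$ as data points. The witness built above gives $|q_j(\hat x)|\ge1/T$ for all $j$. Thus, for any fixed labels and weights, with high probability some exactly optimal classifier has an inverse-polynomial margin at every perturbed data point. The data need not be separable, and the weights may differ by arbitrarily large factors.

## References

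Alon, N. and V. H. Vũ (1997). "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs." In: *Journal of Combinatorial Theory, Series A* 79.1, pp. 133–160.

Beach, B., R. Hildebrand, and J. Huchette (2022). "Compact mixed-integer programming formulations in quadratic optimization." In: *Journal of Global Optimization* 84, pp. 869–912.

Beier, R. and B. Vöcking (2006). "Typical properties of winners and losers in discrete optimization." In: *SIAM Journal on Computing* 35.4, pp. 855–881.

Blum, A. and J. Dunagan (2002). "Smoothed analysis of the perceptron algorithm for linear programming." In: *Proceedings of the 13th ACM-SIAM Symposium on Discrete Algorithms*, pp. 905–914.

Bucarey, V., M. Labbé, G. Muñoz, and M. Schmidt (2026). *Mixed-Integer Linear Reformulations of Pessimistic Bilinear Bilevel Infima*. Preprint, October 25, 2026.

Buchheim, C. (2023). "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." In: *Operations Research Letters* 51.6, pp. 618–622.

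Friedlander, M. P. (2026). *Smoothed analysis of stability radii over 0/1 polytopes*. Preprint, arXiv:2611.01584.

Guo, Q., J. Gan, F. Fang, L. Tran-Thanh, M. Tambe, and B. An (2019). "On the inducibility of Stackelberg equilibrium for security games." In: *Proceedings of the AAAI Conference on Artificial Intelligence* 33.

Kleinert, T., M. Labbé, F. Plein, and M. Schmidt (2020). "There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization." In: *Operations Research* 68.6, pp. 1716–1721.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). "Matching is as easy as matrix inversion." In: *Combinatorica* 7.1, pp. 105–113.

Rényi, A. (1957). "Representations for real numbers and their ergodic properties." In: *Acta Mathematica Academiae Scientiarum Hungaricae* 8, pp. 477–493.

Röglin, H. and B. Vöcking (2007). "Smoothed analysis of integer programming." In: *Mathematical Programming* 110.1, pp. 21–56.

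Spielman, D. A. and S.-H. Teng (2004). "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time." In: *Journal of the ACM* 51.3, pp. 385–463.

von Stengel, B. and S. Zamir (2010). "Leadership games with convex strategy sets." In: *Games and Economic Behavior* 69.2, pp. 446–457.

Yarotsky, D. (2017). "Error bounds for approximations with deep ReLU networks." In: *Neural Networks* 94, pp. 103–114.
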